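\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}

\title{\textsc{Which tail correlations give positive semidefinite matrices?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tail correlation matrices, such as that of TailCoR, are filled in pair by pair and then used like covariance matrices. We determine the pairwise measures, continuous at perfect dependence, whose matrices are positive semidefinite for all random vectors in all dimensions. Among functions of the tail copula, they are the mixtures of products of the coefficients $\E[W_j^{1/2+is}W_k^{1/2-is}]$, where $W$ is the spectral vector. After normalisation, the largest of them gives the tail pairwise dependence matrix. Among functions of the bivariate law, with weak continuity for fixed margins, they are the series of generalised correlations of Daniels' type. If the common margin has a continuous positive density and no exponential moments, the only such measures that can be computed from the law of the sum are constants and power series in Pearson's correlation.
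\end{abstract}

\section{Introduction}

\subsubsection*{Motivation}

The joint behaviour of $N$ assets is commonly summarised in an $N\times N$ matrix, which serves to aggregate risks, extract principal components and choose portfolio weights. When the concern is extreme losses, the entries are tail correlations of some kind, each computed from two assets only. All these uses presuppose that the matrix is positive semidefinite (PSD).

\citet{BLRV} propose such a matrix. Its entries, called TailCoR, are tail interquantile ranges of a projection of two standardised variables. Under ellipticity the projection is proportional to their sum or their difference, according to the sign of the correlation $\rho_{jk}$, and TailCoR is a tail factor times $\sqrt{1+|\rho_{jk}|}$. The authors state that the resulting matrix is positive definite. This is not always so. Take independent standard Gaussian $X_1,X_3$ and put $X_2=(X_1+X_3)/\sqrt2$ and $X_4=(X_3-X_1)/\sqrt2$. Then $(1,-1,1,-1)$ is an eigenvector of the TailCoR matrix with eigenvalue
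\[
1+\sqrt2-2\sqrt{1+1/\sqrt2}\approx-0.199 .
\]
A small independent Gaussian noise makes the vector nonsingular and leaves a negative eigenvalue.

One may try to mend the definition by transforming the entries, by replacing the interquantile range with another feature of the projection, or by passing to the asymptotic tail. To know whether any of this can succeed, one needs a description of all pairwise measures whose matrices are PSD.

\subsubsection*{Literature review}

The difficulty is old. Robust correlations built from sums and differences \citep{GK} give indefinite matrices, which are repaired afterwards \citep{MZ}. Correlations implied by Value-at-Risk have the same defect \citep{Mittnik}. The known way to avoid it is to attach scores to each variable separately and take inner products. \citet{Daniels} observed that the coefficients of Pearson, Spearman and Kendall have this form, and \citet{RR} use it to construct robust PSD matrices. These are sufficient conditions.

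Characterisations exist within special classes. \citet{Schoenberg} and \citet{Rudin} found the functions of an inner product that preserve positive semidefiniteness in all dimensions. \citet{Robertson} characterises the $f$-divergences whose mutual information matrices are PSD on finite alphabets. \citet{HK} study the matrices of those concordance measures that are correlations of transformed ranks.

In extreme value theory the two main PSD examples are the tail dependence coefficient \citep{ST,EHW} and the tail pairwise dependence matrix of \citet{CT}, which builds on \citet{LR}. Both are linear in the tail copula. The linear case corresponds to the homogeneous kernels on the half-line classified by \citet{Fuglede} and applied to probability measures by \citet{HB}. We know of no classification that does not prescribe the functional form in advance.

The closest result to our Theorem 1 comes from another field. \citet{Neretin} shows that the unitary representations of the group of measure-preserving transformations of an interval are built from tensor powers of $L^2$. For a single continuous margin, Theorem 1 can be deduced from this. We give a direct proof by ranks and the decomposition of \citet{Hoeffding}, valid for any family of margins, and use it as the starting point for the other three theorems.

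\subsubsection*{This paper}

Throughout, a measure is required to give PSD matrices in every dimension, and no functional form is assumed.

The main result for extremes is Theorem 4. A function of the tail copula that is continuous at complete dependence is PSD if and only if it is a mixture of products of the members of one explicit family $\sigma(s)$, $s\in\R$. The symmetric mixing measures are unique. Among such measures that equal zero under tail independence and one under complete dependence, that of \citet{CT} is the largest.

Theorem 1 is the counterpart for functions of the whole bivariate law. Under weak continuity at perfect dependence, the recipe of Daniels is the only one, provided that scores may be vector valued and may depend on any number of observations. Theorem 2 removes the continuity assumption for contingency tables with positive cells.

Theorem 3 classifies the continuous measures that are based on the law of a sum or of a difference, for a common margin with a continuous positive density. It shows that no continuous transformation of TailCoR, computed on the two diagonals, gives a nonconstant PSD measure. If the margin has no exponential moments, no other feature of the sum gives anything but a function of Pearson's correlation.

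Section 2 contains the definitions and the general representation. Sections 3 and 4 treat tail correlations at a fixed level and in the limit. Section 5 concludes. All proofs are in Appendix P.

\section{Positive semidefinite dependence measures}

\subsection{Definition}

Let $\cF$ be any set of laws on $\R$. For $F,G\in\cF$, let $\cC(F,G)$ be the set of bivariate laws with margins $F$ and $G$, with the topology of weak convergence. We write $\Pi=F\otimes G$, and $M_F$ for the law of $(X,X)$ when $X\sim F$. A \emph{dependence measure} is a real function $r$ on the union of the sets $\cC(F,G)$. We write $r(X,Y)=r(P)$ when $(X,Y)\sim P$. Consider the following assumptions.

\begin{itemize}
\item[\bf G1] For every $N$ and every random vector $(X_1,\dots,X_N)$ with margins in $\cF$, the matrix $(r(X_j,X_k))_{j,k}$ is symmetric and PSD.
\item[\bf G2] For each $F\in\cF$, the restriction of $r$ to $\cC(F,F)$ is continuous at $M_F$.
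\end{itemize}

Assumption {\bf G1} is necessary if the matrix is always to have a consistent PSD estimator. Its failure cannot be offset by adding a fixed amount to the diagonal, because repeating each variable $n$ times multiplies a negative eigenvalue by $n$. Assumption {\bf G2} concerns one point only, with the margins held fixed. The way in which $r$ depends on the margins is unrestricted.

\begin{description}
\item[Definition 1] Let $H$ be a real Hilbert space. For $F\in\cF$ and $m\ge0$, let $h_{m,F}\in L^2(F^{\otimes m};H)$ have mean zero in each of its $m$ arguments, and suppose that $\sum_m\|h_{m,F}\|^2<\infty$. The \emph{Daniels series} with scores $h_{m,F}$ is
\begin{equation}\label{eq:daniels}
r(P)=\sum_{m=0}^\infty r_m(P),\qquad
r_m(P)=\E\big\langle h_{m,F}(X^{(1)},\dots,X^{(m)}),\,h_{m,G}(Y^{(1)},\dots,Y^{(m)})\big\rangle,
\end{equation}
where the pairs $(X^{(l)},Y^{(l)})$ are independent with law $P\in\cC(F,G)$.
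\end{description}

The term $r_0$ depends on the margins only. The coefficients of Pearson, Spearman and Blomqvist have a single term, of order one. Kendall's tau has terms of orders one and two, and the squared distance covariance of \citet{SRB} has a single term of order two.

\subsection{Representation}

\begin{description}
\item[Theorem 1] A dependence measure satisfies {\bf G1} -- {\bf G2} if and only if it is a Daniels series. It is then continuous on every $\cC(F,G)$, and its terms are uniquely determined by
\begin{equation}\label{eq:ray}
r\big(\Pi+\theta(P-\Pi)\big)=\sum_{m=0}^\infty\theta^m r_m(P),\qquad 0\le\theta\le1 .
\end{equation}
\item[Proof] In Appendix P.
\end{description}

We note three consequences. First, $|r_m(P)|\le\rho_{\max}^m\|h_{m,F}\|\,\|h_{m,G}\|$, where $\rho_{\max}$ is the maximal correlation of $P$. So if $r$ vanishes under independence and $r(M_F)=1$ for all $F$, then $|r(P)|\le\rho_{\max}$.

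Second, $r$ is real analytic along any segment of $\cC(F,G)$ on which $\rho_{\max}<1$. Continuity at one point thus implies analyticity, and a measure with a kink along such a segment is excluded.

Third, under ellipticity with finite variances, the linear part of $r$ always separates additively. Write $h_{1,F}$ as a vector $b_F$ times the standardised variable, plus an orthogonal remainder. Regressions are linear under ellipticity, so the cross terms vanish. Hence $r=\langle b_F,b_G\rangle\rho+\tilde r$, where $\rho$ is Pearson's correlation and both summands give PSD matrices.

\subsection{Dropping continuity}

Assumption {\bf G2} cannot simply be omitted, since the indicator that $X=Y$ almost surely satisfies {\bf G1}. For finitely valued variables, however, it matters only for tables with empty cells. This parallels the extension of Schoenberg's theorem by \citet{Rudin}.

\begin{description}
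\item[Theorem 2] Suppose that every $F\in\cF$ has finite support and that $r$ satisfies {\bf G1}. There is a Daniels series, with $\sum_m\|h_{m,F}\|^2\le r(M_F)$, which equals $r(P)$ at every $P\in\cC(F,G)$ that charges all points of $\mathrm{supp}\,F\times\mathrm{supp}\,G$.
\item[Proof] In Appendix P.
\end{description}

Here $r$ is not even assumed to be measurable.

\section{Tail correlations based on a projection}

We now turn to measures built in the manner of TailCoR. The obstruction already appears when all variables have the same law, in which case standardising them plays no role.

\begin{itemize}
\item[\bf P1] $\cF=\{F\}$, and $F$ has a continuous and strictly positive density on $\R$.
\end{itemize}

\begin{description}
\item[Definition 2] A measure $r$ is \emph{locally a function} of a feature of $P$ if that feature determines $r(P)$ on some nonempty open subset of $\cC(F,F)$.
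\end{description}

For example, compute TailCoR from $X+Y$ or $X-Y$ according to the sign of Kendall's tau. The set where tau is positive is open, so TailCoR is locally a function of two quantiles of $X+Y$.

For complex $z$ let $e_z(x)=(e^{zx}-1)/z$, with $e_0(x)=x$. Covariances of complex variables are conjugate linear in the second argument, and the variance of a variable outside $L^2$ is $+\infty$. An integral over $\R^0$ is a nonnegative constant.

\begin{description}
\item[Theorem 3] Assume {\bf P1}.

(a) A measure $r$ satisfies {\bf G1} -- {\bf G2} and is locally a function of the law of $X+Y$ if and only if, on all of $\cC(F,F)$,
\begin{equation}\label{eq:sum}
r(X,Y)=\sum_{m=0}^\infty\int_{\R^m}\prod_{l=1}^m\Cov\big(e_{t_l}(X),e_{t_l}(Y)\big)\,\nu_m(dt),
\end{equation}
where the $\nu_m$ are nonnegative measures such that the right side is finite for $Y=X$.

(b) The same holds for the law of $X-Y$, with $e_{it_l}$ in place of $e_{t_l}$ and with $\nu_m$ invariant under $t\mapsto-t$.
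\item[Proof] In Appendix P.
\end{description}

\begin{description}
\item[Corollary 1] Assume {\bf P1} and {\bf G1} -- {\bf G2}.

(a) If, for some $\xi<1$, $r$ is locally a function of the quantiles of $X+Y$ at levels in $(0,\xi]$, then $r$ is constant.

(b) Suppose that $\E e^{tX}=\infty$ for all $t\ne0$ and that $r$ is locally a function of the law of $X+Y$. If $F$ has finite variance, then $r=\sum_m c_m\rho^m$ with $c_m\ge0$ and $\sum_mc_m<\infty$. Otherwise $r$ is constant.
\item[Proof] In Appendix P.
\end{description}

The quantiles of $X+Y$ are continuous at $M_F$. Part (a) therefore applies to every continuous transformation of TailCoR, and to every continuous combination of its values at finitely many levels. Part (b) covers Student margins. For them, a continuous PSD measure based on the sum carries no information about the dependence beyond the linear correlation, whether it uses quantiles, expected shortfall or anything else.

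The difference behaves quite differently, because $e_{it}$ is bounded for $t\neq0$. For instance, $\E\cos(t(X-Y))$ is PSD and needs no moments. With positively dependent heavy-tailed variables, it is thus the minor axis of the scatter plot that supports nonlinear PSD measures.

\section{Asymptotic tail correlations}

\subsection{Definition}

Let $(X_1,\dots,X_N)$ have continuous margins $F_j$ and a copula in a maximum domain of attraction. The upper tail copula of a pair is
\[
\Lambda_{jk}(x,x')=\lim_{p\downarrow0}p^{-1}\Pr\big(1-F_j(X_j)\le px,\ 1-F_k(X_k)\le px'\big).
\]
There is a \emph{spectral vector} $W\ge0$ with $\E W_j=1$ such that $\Lambda_{jk}(x,x')=\E\min(xW_j,x'W_k)$, and every such $W$ occurs \citep[Chapter 6]{dHF}. Tail independence is $\Lambda=0$, complete dependence is $\Lambda=\min$, and $\lambda=\Lambda(1,1)$ is the tail dependence coefficient.

An \emph{asymptotic tail correlation} is a real function $R$ on the set of bivariate tail copulas. Theorem 1 does not describe these functions, because the tail copula is not weakly continuous in the law of the pair. The assumptions become the following.

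\begin{itemize}
\item[\bf T1] For every $N$ and every spectral vector, the matrix $(R(\Lambda_{jk}))_{j,k}$ is symmetric and PSD.
\item[\bf T2] $R(\Lambda_n)\to R(\min)$ whenever $\Lambda_n(1,1)\to1$.
\end{itemize}

\begin{description}
\item[Definition 3] For a tail copula $\Lambda$ with spectral pair $(W,W')$ and $s\in\R$, let
\[
\sigma_\Lambda(s)=\E\big[W^{1/2+is}\,(W')^{1/2-is}\big],
\]
the integrand being zero where $WW'=0$.
\end{description}

This does not depend on the choice of spectral pair; see \eqref{eq:mu}. The numbers $\sigma_{\Lambda_{jk}}(0)=\E\sqrt{W_jW_k}$ form the tail pairwise dependence matrix of \citet{CT}, for margins standardised to tail index two and unit scale.

\subsection{Representation}

\begin{description}
\item[Theorem 4] An asymptotic tail correlation satisfies {\bf T1} -- {\bf T2} if and only if
\begin{equation}\label{eq:tail}
R(\Lambda)=\sum_{m=0}^\infty\int_{\R^m}\sigma_\Lambda(s_1)\cdots\sigma_\Lambda(s_m)\,\nu_m(ds),
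\end{equation}
where the $\nu_m$ are nonnegative measures, invariant under permutations of the coordinates and under $s\mapsto-s$, with $\sum_m\nu_m(\R^m)<\infty$. These measures are unique.
\item[Proof] In Appendix P.
\end{description}

In both standard examples only $\nu_1$ is nonzero. It is the unit mass at zero for the tail pairwise dependence matrix, and a Cauchy law for the tail dependence coefficient:
\[
\lambda=\frac1{2\pi}\int_\R\frac{\sigma_\Lambda(s)}{1/4+s^2}\,ds .
\]
The theorem can also be read outside extreme value theory. The variables $W$ and $W'$ are two probability densities, $\Lambda$ encodes the law of their likelihood ratio, and $\sigma_\Lambda$ is their Hellinger transform. So \eqref{eq:tail} lists the PSD kernels on probability measures that depend only on the law of the likelihood ratio and are continuous in total variation.

\subsection{Consequences}

The model of \citet{HR} has a jointly lognormal spectral pair and one parameter, $\gamma=\Var\log(W/W')$.

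\begin{description}
\item[Corollary 2] (a) If $R$ satisfies {\bf T1} -- {\bf T2}, $R(0)=0$ and $R(\min)=1$, then $|R(\Lambda)|\le\sigma_\Lambda(0)$ for every $\Lambda$. The bound is itself such a measure.

(b) A function of $\gamma\ge0$ is the restriction to the H\"usler--Reiss model of a measure satisfying {\bf T1} -- {\bf T2} if and only if it equals $c_0+\int_{[1/8,\infty)}e^{-t\gamma}\,\nu(dt)$, with $c_0\ge0$ and $\nu$ a finite nonnegative measure.
\item[Proof] In Appendix P.
\end{description}

Inside the H\"usler--Reiss model the matrix $(e^{-t\gamma_{jk}})$ is PSD for every $t>0$. By part (b), it extends to a continuous PSD measure on all tail copulas exactly when $t\ge1/8$.

We finish with the limit of TailCoR. Let $X,Y$ be nonnegative losses with tail copula $\Lambda$ and a common continuous margin, whose tail is regularly varying with index $\alpha>0$. As $\xi\uparrow1$, the ratio of the $\xi$-quantiles of $X+Y$ and $X$ tends to
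\[
D_\alpha=\big\{\E\big(W^{1/\alpha}+(W')^{1/\alpha}\big)^\alpha\big\}^{1/\alpha}.
\]
Hence TailCoR of $(X,Y)$, computed from the sum and divided by TailCoR of $(X,X)$, tends to $D_\alpha/2$. For $\alpha=1$ this limit is constant. For $\alpha\ne1$, the quantity $d_\alpha=(D_\alpha^\alpha-2)/(2^\alpha-2)$ ranges over $[0,1]$.

\begin{description}
\item[Corollary 3] Let $\alpha\neq1$ and let $\psi$ be continuous on $[0,1]$. For $\alpha\le2$, the measure $\psi(d_\alpha)$ satisfies {\bf T1} if and only if $\psi$ is a power series with nonnegative summable coefficients. For $\alpha>2$, it satisfies {\bf T1} if and only if $\psi$ is a nonnegative constant.
\item[Proof] In Appendix P.
\end{description}

\section{Conclusions}

Under continuity at perfect dependence, the pairwise measures that are PSD in all dimensions can be listed completely, both for bivariate laws and for tail copulas. The lists show where the TailCoR construction stands. Under {\bf P1}, quantiles of the sum at fixed levels never give a nonconstant continuous PSD measure. For nonnegative losses, their limit can be made PSD by a nonconstant continuous transformation only when the tail index is at most two. Measures based on the law of the difference, and the mixtures \eqref{eq:tail}, need no moment conditions.

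Two questions are not treated here. One is positive semidefiniteness in a fixed dimension. The other is the extension of Theorem 4 to measures that use the upper and lower tails jointly.

{\small
\begin{thebibliography}{99}
\bibitem[Babi\'c et al.(2020)]{BLRV} Babi\'c, S., C. Ley, L. Ricci and D. Veredas (2020). TailCoR. arXiv:2011.14817.
\bibitem[Cooley and Thibaud(2019)]{CT} Cooley, D. and E. Thibaud (2019). Decompositions of dependence for high-dimensional extremes. \emph{Biometrika} 106, 587--604.
\bibitem[Daniels(1944)]{Daniels} Daniels, H. E. (1944). The relation between measures of correlation in the universe of sample permutations. \emph{Biometrika} 33, 129--135.
\bibitem[de Haan and Ferreira(2006)]{dHF} de Haan, L. and A. Ferreira (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\bibitem[Devinatz(1955)]{Devinatz} Devinatz, A. (1955). The representation of functions as Laplace--Stieltjes integrals. \emph{Duke Mathematical Journal} 22, 185--191.
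\bibitem[Embrechts et al.(2016)]{EHW} Embrechts, P., M. Hofert and R. Wang (2016). Bernoulli and tail-dependence compatibility. \emph{Annals of Applied Probability} 26, 1636--1658.
\bibitem[Fuglede(2005)]{Fuglede} Fuglede, B. (2005). Spirals in Hilbert space: with an application in information theory. \emph{Expositiones Mathematicae} 23, 23--45.
\bibitem[Gnanadesikan and Kettenring(1972)]{GK} Gnanadesikan, R. and J. R. Kettenring (1972). Robust estimates, residuals, and outlier detection with multiresponse data. \emph{Biometrics} 28, 81--124.
\bibitem[Hein and Bousquet(2005)]{HB} Hein, M. and O. Bousquet (2005). Hilbertian metrics and positive definite kernels on probability measures. \emph{Proceedings of AISTATS 2005}.
\bibitem[Hoeffding(1948)]{Hoeffding} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.
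\bibitem[Hofert and Koike(2019)]{HK} Hofert, M. and T. Koike (2019). Compatibility and attainability of matrices of correlation-based measures of concordance. \emph{ASTIN Bulletin} 49, 885--918.
\bibitem[H\"usler and Reiss(1989)]{HR} H\"usler, J. and R.-D. Reiss (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statistics and Probability Letters} 7, 283--286.
\bibitem[Larsson and Resnick(2012)]{LR} Larsson, M. and S. I. Resnick (2012). Extremal dependence measure and extremogram: the regularly varying case. \emph{Extremes} 15, 231--256.
\bibitem[Maronna and Zamar(2002)]{MZ} Maronna, R. A. and R. H. Zamar (2002). Robust estimates of location and dispersion for high-dimensional datasets. \emph{Technometrics} 44, 307--317.
\bibitem[Mittnik(2014)]{Mittnik} Mittnik, S. (2014). VaR-implied tail-correlation matrices. \emph{Economics Letters} 122, 69--73.
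\bibitem[Neretin(1996)]{Neretin} Neretin, Yu. A. (1996). \emph{Categories of Symmetries and Infinite-Dimensional Groups}. Oxford University Press.
\bibitem[Raymaekers and Rousseeuw(2021)]{RR} Raymaekers, J. and P. J. Rousseeuw (2021). Fast robust correlation for high-dimensional data. \emph{Technometrics} 63, 184--198.
\bibitem[Robertson(2026)]{Robertson} Robertson, Z. (2026). A global characterization of $f$-divergences yielding PSD mutual-information matrices. arXiv:2601.08929.
\bibitem[Rudin(1959)]{Rudin} Rudin, W. (1959). Positive definite sequences and absolutely monotonic functions. \emph{Duke Mathematical Journal} 26, 617--622.
\bibitem[Schlather and Tawn(2003)]{ST} Schlather, M. and J. A. Tawn (2003). A dependence measure for multivariate and spatial extreme values: properties and inference. \emph{Biometrika} 90, 139--156.
\bibitem[Schoenberg(1942)]{Schoenberg} Schoenberg, I. J. (1942). Positive definite functions on spheres. \emph{Duke Mathematical Journal} 9, 96--108.
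\bibitem[Sz\'ekely et al.(2007)]{SRB} Sz\'ekely, G. J., M. L. Rizzo and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. \emph{Annals of Statistics} 35, 2769--2794.
\end{thebibliography}}

\section*{Appendix P: proofs}

Let $L^2_0(F)$ be the space of centred functions in $L^2(F)$. Scores of order $m$ are the elements of $L^2_0(F)^{\otimes m}\otimes H$. For $P\in\cC(F,G)$ define $A_P:L^2_0(G)\to L^2_0(F)$ by $\langle\psi,A_P\psi'\rangle=\E\,\psi(X)\psi'(Y)$. This operator is affine in $P$, vanishes at $\Pi$, and has norm $\rho_{\max}\le1$. Suppressing the identity on $H$, we have
\begin{equation}\label{eq:op}
r_m(P)=\langle h_{m,F},A_P^{\otimes m}h_{m,G}\rangle .
\end{equation}
The series $\sum_m\langle h_{m,F},A^{\otimes m}h_{m,G}\rangle$ converges uniformly over complex operators with $\|A\|\le1$. It is therefore analytic in the open unit ball. We use repeatedly that a symmetric PSD kernel on any set is the Gram kernel of a family of vectors in a Hilbert space.

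\subsection*{Proof of Theorem 1}

A Daniels series is a sum of Gram kernels, so it satisfies {\bf G1}. Approximating the scores in $L^2$ by bounded continuous functions approximates $r_m$ uniformly on $\cC(F,G)$ by continuous functions. The series converges uniformly, so $r$ is continuous. Identity \eqref{eq:ray} follows from \eqref{eq:op}. For the converse, assume {\bf G1} -- {\bf G2} and put $v_F=r(M_F)$.

\emph{Step 1: continuity.} Let $\Omega=(0,1)$ with Lebesgue measure. By {\bf G1} there are vectors $\phi(X)$ in a Hilbert space $H_0$, indexed by the random variables on $\Omega$ with law in $\cF$, such that $r(X,Y)=\langle\phi(X),\phi(Y)\rangle$. In particular $|r|\le\sqrt{v_Fv_G}$ on $\cC(F,G)$. If $P_n\to P$ in $\cC(F,G)$, Skorokhod's theorem gives pairs on $\Omega$ with these laws such that $(X_n,Y_n)\to(X,Y)$ almost surely. By {\bf G2},
\[
\|\phi(X_n)-\phi(X)\|^2=2v_F-2r(X_n,X)\to0,
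\]
and likewise for $Y_n$. Hence $r(P_n)\to r(P)$.

For a copula $C$ and $(U,V)\sim C$, put $r_{FG}(C)=r(F^{-1}(U),G^{-1}(V))$. Quantile functions have countably many discontinuities, so $r_{FG}$ is continuous. Every law in $\cC(F,G)$ arises from some $C$ in this way.

\emph{Step 2: approximation by ranks.} Let $u\in(0,1)^T$ have distinct coordinates, with ranks $n_1,\dots,n_T$. Define a uniform variable on $\Omega$ by
\[
Z_u(\omega)=\omega+(n_t-t)/T\quad\text{for }\omega\in\big((t-1)/T,\,t/T\big).
\]
Put $\Phi^T_F(u)=\phi(F^{-1}(Z_u))$. This function takes finitely many values, all of squared norm $v_F$.

Let $(U_t,V_t)$, $t\le T$, be independent with law $C$, and write $\mathbf U,\mathbf V$ for the two samples. Given the samples, let $C_T$ be the law of $(Z_{\mathbf U},Z_{\mathbf V})$ on $\Omega$. It puts mass $1/T$ within distance $\sqrt2/T$ of each pair of normalised ranks. By the Glivenko--Cantelli theorem, $C_T\to C$ almost surely. Step 1 and bounded convergence give
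\begin{equation}\label{eq:rank}
\E\langle\Phi^T_F(\mathbf U),\Phi^T_G(\mathbf V)\rangle=\E\,r_{FG}(C_T)\to r_{FG}(C).
\end{equation}

Take the Hoeffding decomposition $\Phi^T_F(u)=\sum_{S\subset\{1,\dots,T\}}\Phi^T_{F,S}(u_S)$ under the uniform law, each term being centred in each of its arguments. It does not depend on $C$. Terms with $S\ne S'$ contribute nothing to \eqref{eq:rank}, as one sees by integrating out a pair whose index lies in only one of the two sets.

Let $L_0=L^2_0(0,1)$ and $\mathcal K=\bigoplus_{m\ge0}L_0^{\otimes m}$, and write $\tilde A_C=\bigoplus_mA_C^{\otimes m}$. For each $m$, list the terms with $|S|=m$, in a fixed order, as the coordinates of one function with values in $\ell^2(H_0)$. This gives vectors $g^T_F\in\mathcal K\otimes\ell^2(H_0)$ with
\begin{equation}\label{eq:fock}
\|g_F^T\|^2=v_F,\qquad\langle g_F^T,\tilde A_C\,g_G^T\rangle\to r_{FG}(C)\quad\text{for all }F,G,C .
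\end{equation}

\emph{Step 3: tightness.} Divide $(0,1)$ into $n$ equal intervals and define a copula $C^n$ as follows. With probability $1-1/n$, choose an interval at random and draw $U,V$ independently from it. Otherwise draw them independently from $(0,1)$. Then $A_{C^n}$ is $1-1/n$ times an orthogonal projection of finite rank. So $B_n=\tilde A_{C^n}$ is compact and $0\le B_n\le I$. By \eqref{eq:fock},
\[
\limsup_T\|(I-B_n)g_F^T\|^2\le\lim_T\langle g_F^T,(I-B_n)g_F^T\rangle=v_F-r_{FF}(C^n),
\]
which tends to zero as $n\to\infty$, since $C^n$ tends to the comonotone copula.

Let $(\eta_a)_{a\ge1}$ be an orthonormal basis of $\mathcal K$, and let $Q_l$ project on the span of the $\eta_a$ with $a>l$. We have $\|Q_lg\|\le\|Q_lB_n\|\,\|g\|+\|(I-B_n)g\|$, and $\|Q_lB_n\|\to0$ as $l\to\infty$ by compactness. Hence
\begin{equation}\label{eq:tight}
\lim_{l\to\infty}\limsup_T\|Q_lg_F^T\|=0 .
\end{equation}

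\emph{Step 4: the limit.} Write $g_F^T=\sum_a\eta_a\otimes g^T_{F,a}$. The bounded sequences $\langle g^T_{F,a},g^T_{G,b}\rangle$ converge along a fixed free ultrafilter. Their limits form a PSD kernel in the index $(F,a)$, so they equal $\langle g_{F,a},g_{G,b}\rangle$ for vectors in some Hilbert space $H$. Put $g_F=\sum_a\eta_a\otimes g_{F,a}$. Truncating to $a,b\le l$ and using \eqref{eq:fock} and \eqref{eq:tight}, we obtain
\[
\|g_F\|^2=v_F,\qquad r_{FG}(C)=\langle g_F,\tilde A_C\,g_G\rangle .
\]

Finally, let $C$ be the copula of two uniform variables that are conditionally independent and identically distributed given the common value $F^{-1}(U)=F^{-1}(V)$. Then $A_C$ is the orthogonal projection on the functions of $F^{-1}(u)$, and $r_{FF}(C)=v_F$. Hence $\tilde A_Cg_F=g_F$. The component of order $m$ of $g_F$ thus has the form $h_{m,F}(F^{-1}(u_1),\dots,F^{-1}(u_m))$, and \eqref{eq:daniels} follows. Q.E.D.

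\subsection*{Proof of Theorem 2}

\emph{Step 1: adding noise.} Let $X_1,\dots,X_N$ have margins in $\cF$ and be conditionally independent given a latent variable. Let $P_{jk}$ be the law of $(X_j,X_k)$ for $j\ne k$, and $P_{jj}$ the law of two conditionally independent copies of $X_j$. Then
\begin{equation}\label{eq:latent}
(r(P_{jk}))_{j,k}\ \text{is PSD.}
\end{equation}
To see this, apply {\bf G1} to $n$ conditionally independent copies of each $X_j$, give each copy the coefficient $c_j/n$, and let $n\to\infty$.

Fix $\theta\in(0,1)$. Given any random vector, keep each coordinate with probability $\theta$ and otherwise replace it by a fresh draw from its margin, independently across coordinates. By \eqref{eq:latent}, the measure $r^\theta(P)=r(\Pi+\theta^2(P-\Pi))$ satisfies {\bf G1}. We show that it satisfies {\bf G2}.

\emph{Step 2: one exchange.} Regard $F$ as a positive probability vector of length $d\ge2$, and joint laws as matrices. Let $v=\delta_a-\delta_b$ for two distinct points of the support. For $X\sim F$, the random probability vector $p=\theta\delta_X+(1-\theta)F$ has coordinates bounded away from zero. Its mean is $F$, and its covariance matrix $\Sigma=\theta^2(M_F-\Pi)$ is positive definite on the hyperplane of vectors with zero sum.

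For small $t_0>0$ choose a linear map $B$ of this hyperplane, close to the identity, with $B\Sigma B^\top=\Sigma-t_0vv^\top$. Let $\varepsilon$ be an independent random sign. If $t_0$ is small enough, then
\[
p_c=F+B(p-F)+c\,\varepsilon v
\]
is a probability vector for all $0<c<2\sqrt{t_0}$. Conditionally independent draws from $p_c$ and $p_{c'}$ have joint law $\Pi+\Sigma+(cc'-t_0)vv^\top$. Put $g(x)=r(\Pi+\Sigma+(x-t_0)vv^\top)$ for $0<x<4t_0$. By \eqref{eq:latent},
\[
2g(cc')\le g(c^2)+g(c'^2).
\]
So $y\mapsto g(e^y)$ is midpoint convex. It is also bounded, hence continuous. Therefore
\begin{equation}\label{eq:swap}
r^\theta(M_F-t\,vv^\top)=g(t_0-\theta^2t)\to g(t_0)=r^\theta(M_F)\qquad(t\downarrow0).
\end{equation}

\emph{Step 3: general couplings.} The matrix $M_F-t\,vv^\top$ is the law of $(X,X')$, where $X'$ is obtained from $X$ by exchanging the values $a$ and $b$ on two events of probability $t$. Now let $X,Y\sim F$ be defined on a nonatomic space. The off-diagonal part of their joint law has equal row and column sums, so it is a sum of at most $d^2$ weighted cycles of length at most $d$. Each cycle is carried out by at most $d$ exchanges. Thus $Y$ is reached from $X$ by at most $d^3$ exchanges, each with $t\le\Pr(X\ne Y)$. The triangle inequality in the Hilbert space of $r^\theta$, together with \eqref{eq:swap}, gives {\bf G2} for $r^\theta$.

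\emph{Step 4: removing the noise.} By Theorem 1, $r^\theta$ is a Daniels series, with terms $r_m^\theta$ and scores $h^\theta_{m,F}$. By \eqref{eq:ray}, $r_m(P):=\theta^{-2m}r^\theta_m(P)$ is the $m$th Taylor coefficient of $x\mapsto r(\Pi+x(P-\Pi))$ at zero, so it does not depend on $\theta$. It is given by the scores $h_{m,F}=\theta_0^{-m}h^{\theta_0}_{m,F}$ for any fixed $\theta_0$. Since $\sum_m\theta^{2m}\|h_{m,F}\|^2=r^\theta(M_F)\le r(M_F)$, the stated bound follows on letting $\theta\uparrow1$. If $P$ has positive cells, then $P=\Pi+\theta^2(P'-\Pi)$ for some $\theta<1$ and $P'\in\cC(F,G)$. Hence $r(P)=\sum_m\theta^{2m}r_m(P')=\sum_mr_m(P)$. Q.E.D.

\subsection*{Proof of Theorem 3}

We treat both parts together, writing $z=t$ for the sum and $z=it$ for the difference. Two classical results are used. A continuous $u:\R^m\to\R$ for which $u(x+y)$ is a PSD kernel equals $\int e^{t\cdot x}\nu(dt)$ for a unique nonnegative measure $\nu$ (Widder's theorem, in the multivariate form of \citealp{Devinatz}). A distribution $u$ for which $u(x-y)$ is a PSD kernel is the Fourier transform of a nonnegative tempered measure (the Bochner--Schwartz theorem).

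The right side of \eqref{eq:sum} is the Daniels series with scores
\begin{equation}\label{eq:expscore}
\tilde h_m(x)=\Big(t\mapsto\prod_{l=1}^m\big\{e_{z_l}(x_l)-\E e_{z_l}(X)\big\}\Big)\in L^2(\nu_m),
\end{equation}
where a complex $L^2$ space is regarded as a real one. For fixed margins, each covariance in it is a function of the law of $X+Y$ in case (a), and of $X-Y$ in case (b). This proves sufficiency.

Conversely, let $r$ satisfy {\bf G1} -- {\bf G2} and be a function of the law of $X\pm Y$ on a nonempty open set $O$. Let $h_m$ be its scores and $K_m(x,y)=\langle h_m(x),h_m(y)\rangle$. Replacing $h_m$ by the direct sum of its $m!$ permuted versions, divided by $\sqrt{m!}$, we may assume that $K_m$ is invariant under simultaneous permutations of $x$ and $y$. By {\bf P1} it is locally integrable. Fix $m\ge1$.

\emph{Step 1: a differential equation.} For test functions $E,E'$ on $\R^2$, put
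\[
D=\partial_x\partial_yE,\qquad D'=\partial_x\partial_y(\partial_x\mp\partial_y)E' .
\]
As signed densities, both have zero margins and are bounded by a multiple of the density of $\Pi$. They therefore define bounded operators $A_D,A_{D'}$ on $L^2_0(F)$. The image of $D'$ under $(x,y)\mapsto x\pm y$ is zero.

Take $P\in O$ and $\theta_0<1$ close to one. For $(\theta,s,s')$ near $(\theta_0,0,0)$, the measure $\Pi+\theta(P-\Pi)+sD+s'D'$ is a law in $O$, and the value of $r$ at it does not depend on $s'$. This value is
\[
\sum_n\big\langle h_n,(\theta A_P+sA_D+s'A_{D'})^{\otimes n}h_n\big\rangle .
\]
The series is analytic on the convex open set of parameters where the operator has norm less than one. So it does not depend on $s'$ anywhere on that set. Putting $\theta=0$ and taking the part of degree $m$, we find that
\begin{equation}\label{eq:indep}
\big\langle h_m,(sA_D+s'A_{D'})^{\otimes m}h_m\big\rangle\quad\text{does not depend on }s' .
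\end{equation}
Take the coefficient of $s^{m-1}s'$ and polarise in $D$. This gives $\int K_m\,D'\otimes D_2\otimes\dots\otimes D_m=0$ for all $D_l=\partial_x\partial_yE_l$, where the $l$th factor is evaluated at $(x_l,y_l)$. Products of test functions span a dense subspace. Hence the distribution $\prod_l(\partial_{x_l}\partial_{y_l})K_m$ is annihilated by $\partial_{x_1}\mp\partial_{y_1}$, and by symmetry by every $\partial_{x_l}\mp\partial_{y_l}$. It thus equals $u(x\pm y)$ for a distribution $u$ on $\R^m$.

\emph{Step 2: the measure $\nu_m$.} Write $\partial=\partial_1\cdots\partial_m$. For a real test function $g$ on $\R^m$,
\[
\langle u(x\pm y),g(x)g(y)\rangle=\Big\|\int h_m\,\partial g\,dx\Big\|^2\ge0 .
\]
In case (b), $u$ is therefore the Fourier transform of a nonnegative measure $\nu_m$, which is even because $u$ is real.

In case (a), let $j_\delta(x)=\delta^{-m}j(x/\delta)$ with $j$ an even nonnegative mollifier. Its Laplace transform $J_\delta(t)=\int j(x)\cosh(\delta t\cdot x)dx$ decreases to one as $\delta\downarrow0$. The function $u_\delta=u*j_\delta*j_\delta$ is smooth, and $u_\delta(x+y)$ is a PSD kernel, as one sees by taking for $g$ a combination of translates of $j_\delta$. So $u_\delta$ is the Laplace transform of a measure $\nu^\delta\ge0$. Mollifying in either order gives $J_{\delta'}^2\nu^\delta=J_\delta^2\nu^{\delta'}$. Thus $\nu_m=J_\delta^{-2}\nu^\delta$ does not depend on $\delta$, and letting $\delta\downarrow0$ gives $u(x)=\int e^{t\cdot x}\nu_m(dt)$.

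In both cases, integration by parts yields
\begin{equation}\label{eq:gram}
\Big\|\int h_m\,\partial g\,dx\Big\|^2=\int\Big|\int\prod_le_{z_l}(x_l)\,\partial g(x)\,dx\Big|^2\nu_m(dt).
\end{equation}

\emph{Step 3: integrability.} Let $f$ be the density of $F$. Take a countable dense set of test functions $g$ on $\R$, and orthonormalise the functions $g'/f\in L^2_0(F)$ to get a sequence $(\psi_a)$ of the same form. A locally integrable $e$ with $\E[e(X)\psi_a(X)]=0$ for all $a$ has zero derivative, so it is constant. Hence $(\psi_a)$ is a basis of $L^2_0(F)$. Moreover,
\[
\sum_a|\E[e(X)\psi_a(X)]|^2=\Var\,e(X)\in[0,\infty]
\]
for every continuous $e$. Indeed, if the sum is finite, then $e$ differs by a constant from the element of $L^2_0(F)$ with the same coefficients.

Summing \eqref{eq:gram} over the product basis gives
\[
\|h_m\|^2=\int\prod_l\Var\,e_{z_l}(X)\,\nu_m(dt).
\]
This is the required finiteness, and it shows that \eqref{eq:expscore} defines a score. By \eqref{eq:gram} and polarisation, the coefficients of $h_m$ and of $\tilde h_m$ in the product basis have the same Gram matrix. By \eqref{eq:op}, the two scores give the same $r_m$. Q.E.D.

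\subsection*{Proof of Corollary 1}

(a) Theorem 3(a) applies. Choose $q$ with $2(1-F(q/2))<1-\xi$, so that the $\xi$-quantile of $X+Y$ is at most $q$ under every coupling. Let $E\ge0$ be a nonzero test function supported in $\{x+y>q\}$. Adding a small multiple of $D'=\partial_x\partial_yE$ to a law changes no quantile of the sum at a level in $(0,\xi]$. The argument leading to \eqref{eq:indep} applies to this $D'$, with $D=0$. For $m\ge1$ it gives
\[
0=\langle h_m,A_{D'}^{\otimes m}h_m\rangle=\int\prod_l\Big(\iint E(x,y)e^{t_l(x+y)}dx\,dy\Big)\nu_m(dt).
\]
The integrand is positive, so $\nu_m=0$.

(b) All the variances $\Var\,e_t(X)$ are positive, and they are infinite for $t\ne0$. So $\nu_m$ is concentrated at the origin. If also $\Var\,X=\infty$, then $\nu_m=0$ for $m\ge1$. Q.E.D.

\subsection*{Proof of Theorem 4}

\emph{Step 1: coordinates and sufficiency.} To a spectral pair attach the measure on $\R$ given by $\mu(S)=\E[\sqrt{WW'}\,1\{\log(W/W')\in S\}]$. Then
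\begin{equation}\label{eq:mu}
\Lambda(x,x')=\int\min(xe^{y/2},x'e^{-y/2})\,\mu(dy),\qquad\sigma_\Lambda(s)=\int e^{isy}\mu(dy).
\end{equation}
The second derivative of $\Lambda(\cdot,1)$ determines $\mu$. The measures that occur form the set
\[
\cM=\Big\{\mu\ge0:\ \int e^{y/2}d\mu\le1,\ \int e^{-y/2}d\mu\le1\Big\}.
\]
Indeed, given $\mu\in\cM$, take the functions $e^{\pm y/2}$ on $(\R,\mu)$, bring their integrals up to one on two separate additional atoms, and rescale to a probability space.

The set $\cM$ is weakly compact, its elements have mass at most one, and those with finite support are dense. The map $\mu\mapsto\Lambda$ is a continuous bijection for pointwise convergence of tail copulas, hence a homeomorphism. We write $R(\mu)$ for $R(\Lambda)$. Complete dependence is $\mu=\delta_0$.

For each $s$, $(\sigma_{\Lambda_{jk}}(s))$ is the Hermitian Gram matrix of the variables $W_j^{1/2+is}$. By the Schur product theorem and the symmetry of $\nu_m$, the right side of \eqref{eq:tail} satisfies {\bf T1}. It is continuous on $\cM$ by dominated convergence. It satisfies {\bf T2} because $\lambda\min\le\Lambda\le\min$.

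From now on assume {\bf T1} -- {\bf T2}. Then $R$ is continuous on $\cM$. To see this, recall that each $\Lambda$ has a spectral pair $(2\Theta,2-2\Theta)$ with $\Theta\in[0,1]$, whose law is unique and hence depends continuously on $\Lambda$. If $\Lambda_n\to\Lambda$, we can thus choose spectral pairs on $\Omega$ with $W_n\to W$ and $W_n'\to W'$ in $L^1$. Then $\E\min(W_n,W)\to1$ and $\E\min(W'_n,W')\to1$, and Step 1 of the proof of Theorem 1 applies with {\bf T2} in place of {\bf G2}.

\emph{Step 2: an expansion at tail independence.} Call a \emph{profile} a finite set $I\subset\R$ with positive weights $w_a$ such that $\sum_{a\in I}w_ae^a=1$. Fix two profiles $(I,w)$ and $(J,w')$. Let $\pi$ be a nonnegative $I\times J$ matrix with row sums at most $w$ and column sums at most $w'$, and put
\[
\mu_\pi=\sum_{a,b}\pi_{ab}\,e^{(a+b)/2}\,\delta_{a-b}.
\]
For $L\ge2(\sum w_a+\sum w'_b)$, define a spectral pair as follows. The variable $W$ equals $Le^a$ with probability $w_a/L$ and is zero otherwise. The variable $W'$ is defined likewise from $w'$, and $\Pr(W=Le^a,W'=Le^b)=\pi_{ab}/L$. The measure of this pair is $\mu_\pi$, whatever the value of $L$.

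Viewed as a function of the law of $(W,W')$, $R$ is a dependence measure on the finitely supported laws on $[0,\infty)$ with mean one. It satisfies {\bf G1} -- {\bf G2}, so Theorem 1 applies. Expand the scores in products of the basis functions $\sqrt L\,(1\{W=Le^a\}-w_a/L)$, $a\in I$, and similarly for $W'$. This gives
\begin{equation}\label{eq:L}
R(\mu_\pi)=\sum_{m=0}^\infty\ \sum_{a\in I^m,\,b\in J^m}K^L_m(a,b)\prod_{l=1}^m\Big(\pi_{a_lb_l}-\frac{w_{a_l}w'_{b_l}}{L}\Big),
\end{equation}
where $K_m^L(a,b)$ is the inner product of the coefficients of the two scores. It does not depend on $\pi$, and it is a PSD kernel if the profiles coincide.

Let $c^L_m$ and $\bar c^L_m$ be the squared norms of the two scores of order $m$. Each sequence sums to $R(\delta_0)$, and the $m$th term of \eqref{eq:L} is at most $(c^L_m+\bar c^L_m)/2$ in absolute value. The Gram matrix of the basis is $\diag(w)-ww^\top/L\ge\frac12\diag(w)$. So for each $m$, the kernels $K^L_m$ stay bounded as $L\to\infty$.

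Apply \eqref{eq:L} with both profiles equal to $(I,w)$ and $\pi=\theta\,\diag(w)+(1-\theta)ww^\top/L$. By continuity of $R$,
\[
\sum_m\theta^mc^L_m=R(\mu_\pi)\to R(\theta\delta_0)\qquad(L\to\infty,\ 0\le\theta\le1).
\]
The limit is continuous at $\theta=1$. By the continuity theorem for generating functions and Scheff\'e's lemma, $(c_m^L)$ converges in $\ell^1$ to the sequence $(c_m)$ defined by $\sum_mc_m\theta^m=R(\theta\delta_0)$. The same holds for $(\bar c^L_m)$. We may therefore pass to the limit in \eqref{eq:L}, along a subsequence on which every $K^L_m$ converges:
\begin{equation}\label{eq:K}
R(\mu_\pi)=\sum_{m=0}^\infty\ \sum_{a\in I^m,\,b\in J^m}K_m(a,b)\prod_{l=1}^m\pi_{a_lb_l}.
\end{equation}
The $m$th term is at most $c_m$ in absolute value, and $K_m$ is PSD if the profiles coincide.

\emph{Step 3: the coefficients do not depend on the profiles.} Every nonzero $\mu\in\cM$ with finite support is of the form $\mu_\pi$. It suffices to take
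\[
I=\mathrm{supp}\,\mu,\quad J=\{0\},\quad w'_0=1,\quad\pi_{a0}=e^{-a/2}\mu(\{a\}),\quad w_a=\pi_{a0}\Big/\!\int e^{y/2}d\mu .
\]
By \eqref{eq:K},
\begin{equation}\label{eq:Rm}
R(\theta\mu)=\sum_m\theta^mR_m(\mu)\quad(0\le\theta\le1),\qquad|R_m(\mu)|\le c_m .
\end{equation}
This identity determines $R_m(\mu)$ from $R$ alone, and shows that $R_m$ is homogeneous of degree $m$. The same two profiles represent all measures dominated by $\mu$. So $R_m$ is a homogeneous polynomial in the masses for all small measures carried by $I$, and by homogeneity for all measures in $\cM$ carried by $I$. These polynomials are consistent as $I$ grows. Hence there is a unique function $\varphi_m:\R^m\to\R$, symmetric in its arguments, such that
\[
R_m(\mu)=\int\varphi_m\,d\mu^{\otimes m}\quad\text{for every finitely supported }\mu\in\cM .
\]
In particular $\varphi_m(0)=c_m$.

\emph{Step 4: $\varphi_m$ is positive definite and continuous.} Take two equal profiles on an arbitrary finite set $I$. The $m$th term of \eqref{eq:K} is $R_m(\mu_\pi)$. Comparing the two polynomials in $\pi$ shows that the average of $K_m$ over simultaneous permutations of $a$ and $b$ is
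\[
\varphi_m(a-b)\prod_le^{(a_l+b_l)/2}.
\]
Thus $\varphi_m(a-b)$ is a symmetric PSD kernel on $I^m$. Every finite subset of $\R^m$ lies in some $I^m$, so $\varphi_m$ is an even positive definite function.

Let $\mu_n\to\mu$, all finitely supported in $\cM$. Then $R(\theta\mu_n)\to R(\theta\mu)$ for every $\theta\in[0,1]$. The coefficients in \eqref{eq:Rm} are dominated by a summable sequence, so each of their subsequential limits is the coefficient sequence of $R(\theta\mu)$. Hence $R_m(\mu_n)\to R_m(\mu)$. For $y$ in a bounded subset of $\R^m$ and a fixed small $\epsilon>0$, polarisation gives
\[
\varphi_m(y)=\frac1{m!\,\epsilon^m}\sum_{S\subset\{1,\dots,m\}}(-1)^{m-|S|}R_m\Big(\epsilon\sum_{l\in S}\delta_{y_l}\Big).
\]
So $\varphi_m$ is continuous.

\emph{Step 5: conclusion.} By Bochner's theorem, $\varphi_m(y)=\int e^{is\cdot y}\nu_m(ds)$ for a nonnegative measure $\nu_m$ of mass $c_m$ with the stated symmetries. By \eqref{eq:mu} and \eqref{eq:Rm}, identity \eqref{eq:tail} holds for finitely supported $\mu$. Both sides are continuous, so it holds on $\cM$. In any representation \eqref{eq:tail}, the term of order $m$ is the coefficient $R_m$ of \eqref{eq:Rm}. It determines the symmetric function $\varphi_m$, and hence $\nu_m$. Q.E.D.

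\subsection*{Proof of Corollary 2}

(a) Put $c_m=\nu_m(\R^m)$. The normalisation gives $c_0=0$ and $\sum_mc_m=1$. Since $|\sigma_\Lambda(s)|\le\sigma_\Lambda(0)\le1$, we get $|R(\Lambda)|\le\sum_{m\ge1}c_m\sigma_\Lambda(0)^m\le\sigma_\Lambda(0)$. The bound corresponds to $\nu_1=\delta_0$.

(b) For a lognormal spectral pair, $\E[W^z(W')^{1-z}]=\exp\{-\gamma z(1-z)/2\}$. Taking $z=1/2+is_l$ gives
\[
\sigma_\Lambda(s_1)\cdots\sigma_\Lambda(s_m)=\exp\{-\gamma(m/8+|s|^2/2)\}.
\]
For $m\ge1$ the rate $m/8+|s|^2/2$ is at least $1/8$, and every such rate occurs already for $m=1$. The claim follows from Theorem 4. Q.E.D.

\subsection*{Proof of Corollary 3}

The function $(W^{1/\alpha}+(W')^{1/\alpha})^\alpha-W-W'$ vanishes where $WW'=0$. Hence $d_\alpha=\int\varphi\,d\mu$, with
\[
\varphi(y)=\frac{\{2\cosh(y/(2\alpha))\}^\alpha-2\cosh(y/2)}{2^\alpha-2},\qquad\varphi(0)=1 .
\]
Also, $d_\alpha$ is the expectation of a continuous function of $\Theta\in[0,1]$, so $R=\psi(d_\alpha)$ satisfies {\bf T2}.

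Suppose that $R$ satisfies {\bf T1}. By Theorem 4, $\psi(\theta)=R(\theta\delta_0)=\sum_mc_m\theta^m$ with $c_m=\nu_m(\R^m)$, and $|R_m(\mu)|\le c_m\,\mu(\R)^m$. On the other hand, $R_m(\mu)=c_m(\int\varphi\,d\mu)^m$. Taking for $\mu$ a small multiple of $\delta_y$ gives $c_m|\varphi(y)|^m\le c_m$ for every $y$. If $\alpha>2$, then $\varphi(y)$ grows like $e^{(1/2-1/\alpha)y}$, so $c_m=0$ for all $m\ge1$.

Conversely, for $\alpha\in(0,2)\setminus\{1\}$ and $x,x'\ge0$,
\[
(x+x')^\alpha-x^\alpha-(x')^\alpha=\frac1{\Gamma(-\alpha)}\int_0^\infty(1-e^{-tx})(1-e^{-tx'})\,t^{-1-\alpha}dt,
\]
and $\Gamma(-\alpha)$ has the sign of $2^\alpha-2$. For $\alpha=2$ the left side is $2xx'$. Substituting $x=W_j^{1/\alpha}$ and $x'=W_k^{1/\alpha}$ and taking expectations shows that $d_\alpha$ satisfies {\bf T1}. By the Schur product theorem, so does every power series in $d_\alpha$ with nonnegative summable coefficients. Q.E.D.

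\end{document}
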